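# Reachability in Abstract Answer Set Solvers with Backjumping and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lierler (2010) described the answer set solvers SMODELS, SMODELS$_{cc}$ and SUP as strategies for choosing a path in a graph. We determine how hard it is to decide whether such a path can lead to a given record (trail), when all choices left open by the strategy are nondeterministic. With backtracking the problem is coNP-complete. With FirstUIP backjumping and no learning it is PSPACE-complete. When the FirstUIP clauses are learned it is NEXP-complete, and it remains so if either restarts or forgetting are allowed. When both are allowed it is EXPSPACE-complete, and some records can be reached only after doubly exponentially many conflicts. The lower bounds hold for tight programs, and those involving backjumping also hold for SAT solvers in the same model.

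## 1 Introduction

A transition system describes a solver by its states and the steps allowed between them. This approach was developed for SAT by Nieuwenhuis et al. (2006) and for answer set programming by Lierler (2010). A particular solver is obtained by giving priorities to the transition rules and fixing a method of conflict analysis. The description leaves many choices open, so that what is proved about it applies to all heuristics at once.

Proofs in this framework rest on invariants of reachable states. The main invariant in (Lierler 2010) says that every nondecision literal has a *reason*, a clause entailed by the program that forces this literal. For consistent records in the unrestricted graph $\mathrm{SML}_\Pi$ this condition is also sufficient for reachability, because any entailed clause may be learned and then used. A solver, however, learns only what its conflict analysis produces. Which records can a solver reach?

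We show that backjumping, learning, and the combination of restarts with forgetting each change the complexity class for which this question is complete.

| Solver | Reachability is complete for |
|---|---|
| backtracking | coNP |
| FirstUIP backjumping, no learning | PSPACE |
| FirstUIP learning, with at most one of restarts and forgetting | NEXP |
| FirstUIP learning, with restarts and forgetting | EXPSPACE |

As in the abstract framework, the solver is free to choose its decisions, the order of propagation steps of equal priority, and when to restart and forget. Our lower bounds use this freedom.

By the hierarchy theorems, NEXP is not contained in coNP, and EXPSPACE is not contained in PSPACE. So no refinement of the invariant above that can be checked in coNP describes exactly the reachable records of a learning solver. With restarts and forgetting, no condition checkable in polynomial space does. Our construction also shows that, for a learning solver without restarts and forgetting, the worst-case number of conflicts on a given program is NEXP-hard to approximate within an exponential factor.

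The proofs exploit a property of FirstUIP analysis: a conflict that passes through a single atom is blamed on that atom, whatever caused it. Three kinds of short clauses then suffice to prevent decisions in any partial assignment containing a prescribed pattern. We use this to turn the set of learned clauses into a memory of exponential size, in which learning writes and forgetting erases.

Section 2 reviews abstract solvers. Section 3 states the results, proves the upper bounds, and treats backtracking. Section 4 develops the tools for the other lower bounds. Section 5 deals with backjumping, and Sections 6 and 7 with learning. Section 8 concerns longest runs, and Section 9 discusses related work.

## 2 Review: Abstract Answer Set Solvers

### 2.1 States and Propagation

A program $\Pi$ is a finite set of rules $a\leftarrow B$, where $a$ is an atom or $\bot$ and the body $B$ is a set of literals (we identify *not* $b$ with $\neg b$). Clauses are sets of literals, and a bar denotes complementation. We identify a rule with the clause $a\vee\overline B$, and a clause $C$ with the constraint $\leftarrow\overline C$. A program is *tight* if no atom depends on itself through positive body literals.

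A *record* $M$ is a list of distinct literals, some of which are marked by $\Delta$ as *decisions*. The *level* of a literal is the number of decisions up to and including it. A literal is *false* if its complement is in $M$, and a body is *cancelled* if it contains a false literal.

A *state* is *FailState* or a pair $M\|\Gamma$, where $\Gamma$ is a set of learned clauses. For solvers that backjump, each nondecision literal of $M$ is annotated by a clause, its *reason*. The following rules append a literal that is not yet in $M$. The reasons are those from the proof of Lemma 8 in (Lierler 2010).

| Rule | Appends | Condition | Reason |
|---|---|---|---|
| *Unit Propagate LP* | $a$ | $a\leftarrow B$ is in $\Pi$ and $B\subseteq M$ | that rule |
| *Backchain False* | $\bar l$ | $a\leftarrow l,B$ is in $\Pi\cup\Gamma$, $B\subseteq M$, and $a$ is false or $\bot$ | that rule |
| *All Rules Cancelled* | $\neg a$ | all bodies of $a$ are cancelled | $\neg a$ and a false literal from each body |
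| *Backchain True* | $l$ | $a\in M$, $l$ is in a body of $a$, and the other bodies of $a$ are cancelled | $l$, $\neg a$, and a false literal from each other body |
| *Unfounded* | $\neg a$ | $a\in U$, and all bodies of atoms of $U$ with no positive literal in $U$ are cancelled | $\neg a$ and a false literal from each such body |

The rule *Decide* appends an unassigned literal as a decision. We call a record *closed* if it is consistent and none of the first four rules applies.

The three solvers propagate only in consistent records, and apply *Decide* and *Unfounded* only in closed records. SMODELS and SMODELS$_{cc}$ prefer *Unfounded* to *Decide*. SUP has the opposite preference.

### 2.2 Conflicts

An inconsistent record has the form $M\,l$ with $M$ consistent. If it has no decision, the solver moves to *FailState*. Otherwise SMODELS applies *Backtrack*, which replaces the last decision and everything after it by the complement of that decision.

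The other two solvers analyze the conflict (Lierler 2010, Algorithm 2). The reason of $l$ is the *conflict clause*; all its literals are false in $M$. Let $j$ be the highest level at which one of them is falsified. Starting from this clause, and as long as the current clause has several literals falsified at level $j$, the solver resolves it with the reason of the latest of their complements. The result is the *backjump clause* $\bar u\vee C$, where $u$ has level $j$. The literal $u$ is the *UIP*.

The rule *Backjump* deletes all levels above the highest level at which a literal of $C$ is falsified (above level 0 if $C$ is empty). It then *asserts* $\bar u$, that is, appends it with the backjump clause as its reason. In a solver *with learning*, this step also adds the backjump clause to $\Gamma$.

Two optional rules may be applied at any time: *Restart* empties the record, and *Forget* removes a clause from $\Gamma$. A *run* is any path from $\emptyset\|\emptyset$ that obeys the conventions above.

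**Lemma 1.** In a run with backjumping,

(a) every prefix of the current record that is followed by a decision is closed with respect to the current $\Gamma$;

(b) a backjump clause is never already in $\Gamma$.

*Proof.* (a) Such a prefix is closed when the decision is made, and *Forget* keeps it closed. After a backjump to level $i$, the remaining such prefixes contain only levels below $i$. In them the new clause has two unassigned literals.

(b) The prefix kept by *Backjump* is closed and falsifies $C$. If $\bar u\vee C$ were in $\Gamma$, this prefix would contain $\bar u$. But $u\in M$ and $M$ is consistent. □

## 3 The Reachability Problem

The *reachability problem* for a solver is to decide, given a program $\Pi$ and a record $M$, whether some run on $\Pi$ leads to a state whose record is $M$. Decision marks count, but reasons are disregarded.

For instance, for a CNF formula $F$ let $\Pi_F$ consist of the clauses of $F$, as constraints, and the rules
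$$a\leftarrow \mathit{not}\ a',\qquad a'\leftarrow \mathit{not}\ a$$
for each atom $a$ of $F$, where $a'$ is a new *twin* atom. This program is tight, and its answer sets correspond to the models of $F$. Let $F$ be
$$\neg a\vee g,\qquad \neg g\vee h,\qquad \neg g\vee\neg h. \tag{1}$$
From $a^\Delta\,g\,h\,\neg h$, SMODELS backtracks to the one-literal record $\neg a$. SUP asserts $\neg g$ instead. Since $\neg g$ is the only backjump clause that it can derive here, SUP never reaches the record $\neg a$.

**Proposition 1.** The reachability problem is

(a) coNP-complete for SMODELS;

(b) PSPACE-complete for FirstUIP backjumping without learning;

(c) NEXP-complete for FirstUIP learning with at most one of *Restart* and *Forget*;

(d) EXPSPACE-complete for FirstUIP learning with both *Restart* and *Forget*.

The lower bounds hold for tight programs.

Parts (b)–(d) and the next two propositions hold under the priorities of both SMODELS$_{cc}$ and SUP. The proofs establish them also for the clausal solver of Section 4.1.

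**Proposition 2.** There are tight programs $\Pi_n$ of size polynomial in $n$ and records $M_n$ that are reachable with FirstUIP learning, *Restart* and *Forget*, but only by runs with at least $2^{2^n}$ backjumps.

There are only exponentially many clauses. So every such run learns and forgets one and the same clause doubly exponentially often.

**Proposition 3.** Let $\mathit{bj}(\Pi)$ be the largest number of backjumps in a run on $\Pi$ with FirstUIP learning and without *Restart* and *Forget*. Deciding whether $\mathit{bj}(\Pi)\ge K$, for $K$ in binary, is NEXP-complete. For some $\delta>0$, it is NEXP-hard to approximate $\mathit{bj}(\Pi)$ within a factor $2^{\delta n}$ on tight programs with $n$ atoms.

In the rest of this section we prove the upper bounds and Proposition 1(a).

*Proof of the upper bounds in Propositions 1(b)–(d) and 3.* Let $\Pi$ have $n$ atoms. An annotated record has polynomial size, and $\Gamma$ has at most $3^n$ clauses. A step can be guessed and checked in time polynomial in the size of $\Pi$ and the state. In particular, applicability of *Unfounded* is decided by computing the greatest unfounded set. Savitch's theorem gives the bounds in (b) and (d).

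Without *Restart*, every step between records other than *Forget* increases the sequence of level lengths lexicographically. There are $2^{O(n)}$ such sequences, and *Forget* steps are no more numerous than backjumps. So every run has at most exponential length.

Without *Forget*, $\Gamma$ changes at most $3^n$ times, and a shortest run to a given record repeats no state. Such a run again has at most exponential length. In both cases the run can be guessed. □

*Proof of Proposition 1(a).* We use two facts from (Lierler 2010, Proposition 4 and Lemma 5). Every maximal run of SMODELS is finite and ends in *FailState* or an answer set. An answer set that satisfies the decisions of a reachable record satisfies the whole record.

We claim that $M$ is reachable if and only if each of its prefixes $P\,l$ satisfies one of the following conditions:

1. The strategy allows the step from $P$ to $P\,l$ by propagation or *Decide*.
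2. The literal $l$ is not a decision, the strategy allows the decision $\bar l$ in $P$, and no answer set satisfies $P\cup\{\bar l\}$.

For necessity, consider the step that appended $l$. If it was *Backtrack*, the second fact gives condition 2. For sufficiency, use induction on the prefix. Under condition 2, decide $\bar l$ and continue arbitrarily. By the first fact the run cannot end while its record begins with $P\,\bar l^{\Delta}$, so eventually it backtracks to $P\,l$.

The claim puts the problem in coNP. For hardness, take a CNF formula without empty clauses, and obtain $F$ by adding a new atom $z$ to each clause. No propagation rule applies to the empty record of $\Pi_F$. Hence the record $z$ is reachable exactly when the given formula is unsatisfiable. □

## 4 Tools for the Lower Bounds

### 4.1 Clausal Solver

The *clausal solver* works on a CNF formula $F$ without empty or tautological clauses. It is defined like the backjumping solvers of Section 2, but its only propagation rule is unit propagation on $F\cup\Gamma$, with the propagating clause as the reason. Lemma 1 and the upper bounds apply to it unchanged.

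For a consistent record $M$, obtain $\widehat M$ by inserting after each literal the twin literal of the opposite sign.

**Lemma 2.** Fix whether learning, *Restart* and *Forget* are available. A consistent record $M$ is reachable by the clausal solver on $F$ if and only if $\widehat M$ is reachable by the backjumping solver on $\Pi_F$. Runs can be translated in both directions without changing the sequence of backjump clauses.

*Proof.* In $\Pi_F$ no body of an atom has a positive literal. So *Unfounded* applies only when *All Rules Cancelled* does, and it is never used. The other four rules amount to unit propagation on $F\cup\Gamma$ and the twin clauses $a\vee a'$ and $\neg a\vee\neg a'$. A run on $F$ is translated by propagating each twin at once.

Conversely, we show by induction along a run on $\Pi_F$ that no analysis uses a twin clause. A twin $a'$ gets its value either from $a$ or by a decision. In the latter case the only literal that can be appended next is the opposite literal over $a$. So a twin clause is never the conflict clause. It is the reason of a non-twin literal only if that literal is the first non-twin literal of its level, and the analysis stops before resolving on such a literal. Treating these literals as decisions and deleting all twins gives a run on $F$. □

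From now on we work with the clausal solver. By Lemma 1(a), the level $j$ in an analysis is always the top level. Let $P$ be the part of the record below it.

The clauses *used* by the analysis are the conflict clause and the reasons resolved with. A top-level literal is *involved* if its complement occurs in a used clause. The UIP $u$ is the earliest involved literal, and all the others are resolved on. Hence:

> (∗) The used clauses form a unit propagation that starts from $P\cup\{u\}$, derives the other involved literals, and ends in a conflict. The backjump clause consists of $\bar u$ and the literals of the used clauses that are false in $P$.

### 4.2 Forbidden Sets

To *forbid* a family of nonempty consistent sets of literals, we generalize (1). Take new atoms $g,h$ and add to the formula the clauses
$$g\vee\overline N\quad(N\text{ forbidden}),\qquad \neg g\vee h,\qquad\neg g\vee\neg h.$$
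The last two are the *trap clauses*. We assume throughout that both $\{a\}$ and $\{\neg a\}$ are forbidden for some atom $a$. A clause is *clean* if it mentions neither $g$ nor $h$. An analysis is *clean* if it uses only clean clauses.

**Lemma 3.**

(a) A closed record includes no forbidden set and assigns neither $g$ nor $h$.

(b) An analysis that is not clean either yields the clause $\neg g$, or asserts $g$ with a clause $g\vee C$ where $C$ is clean. In particular, clean backjump clauses come only from clean analyses.

(c) A run without *Restart* has at most two analyses that are not clean.

*Proof.* (a) A closed record cannot contain $g$, because of the trap clauses. Therefore it includes no forbidden set. It cannot contain $\neg g$, which forces both $a$ and $\neg a$. Finally, either value of $h$ forces $\neg g$.

(b) We use induction along the run. Let $M$ be the consistent part of the record under analysis. Since $M$ has a decision, part (a) and Lemma 1 show that the unit clause $\neg g$ has not been in $\Gamma$ since that decision was made. They also show that $g$ and $h$ can be assigned only at the top level. Every clause that is not clean mentions $g$, so $M$ assigns $g$.

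Suppose $\neg g\in M$. Then $\neg g$ is a decision or directly follows a decision on $h$. A trap clause could be used only as the reason of $\neg g$. But $\neg g$ is the first literal of its level apart from $h$, so the analysis stops before resolving on it. Thus some used clause contains $g$, and $\neg g$ is the UIP. The rest of the backjump clause is clean by (a).

Suppose $g\in M$. A clause containing $g$ can be used only as the reason of $g$, after a clause containing $\neg g$. So the first used clause that is not clean is a trap clause. It must be the conflict clause, since no earlier used clause mentions $h$. The value of $h$ was not decided, as $\neg g$ would have followed. It was therefore propagated by the other trap clause, and one resolution step yields $\neg g$.

(c) If $g$ is asserted, it follows a closed prefix, so only the trap clauses can propagate. The next analysis, if there is one, yields $\neg g$. Once $\neg g$ is at level 0, no further decision is possible by (a). □

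### 4.3 Tests

A *test* has a *switch* literal $\ell$ and a set of implications $B\to a$, where $B$ is a set of literals and the *head* $a$ is an atom. Heads occur in bodies only positively. One head is called $\mathit{ok}$. The clauses of the test are
$$\bar\ell\vee\overline B\vee a\quad(\text{for each }B\to a),\qquad \bar\ell\vee\neg\mathit{ok}\vee e,\qquad\bar\ell\vee\neg\mathit{ok}\vee\neg e,$$
where $e$ occurs nowhere else. The last two are its *final clauses*.

The atoms $\mathit{ok}$ and $e$ and all auxiliary atoms of a test are *private*: each test has its own copies. Every clause of a test will contain a private atom. We always forbid each literal over a private atom, as a singleton.

Suppose that the switch is true, no head is false, and $e$ is unassigned. Then the clauses of the test can derive only heads until $\mathit{ok}$ is derived. After that, and not before, they can produce a conflict.

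Implications can evaluate a Boolean circuit in the usual dual-rail way. Each gate has two private atoms, one for each value, and one implication for each line of its truth table.

**Lemma 4.** Let $T,T'$ be tests with switches $s,\neg s$, and call $s$ and their private atoms *internal*. Consider a unit propagation from $P\cup\{u\}$ to a conflict, where $P$ assigns no internal atom. Suppose that it uses some clause of $T\cup T'$ and no other clause with an internal atom. Then $u$ is over an internal atom. Moreover, one of the two tests, called *active*, has no private atom assigned in $P\cup\{u\}$, and the other is used at most once, to derive the switch of the active test.

*Proof.* Every clause of $T\cup T'$ mentions $s$ and a private atom. When the first such clause is used, one of these is already assigned, and only $u$ can assign it.

If $u$ is the switch of one test, it satisfies all clauses of the other. If $u$ is over a private atom of one test, the first clause belongs to that test and derives its literal over $s$. This literal satisfies that test and is the switch of the other. □

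## 5 Backjumping without Learning

We reduce from the PSPACE-complete problem of evaluating
$$\Phi=\exists y_1\forall x_1\cdots\exists y_n\forall x_n\,\varphi.$$
The solver may decide atoms in any order. We therefore encode $x_i$ so that its value cannot be fixed without committing to $y_1,\dots,y_i$.

For each *position* $(i,k)$ with $1\le k\le i\le n$, take two *share atoms* $p^0_{ik}$ and $p^1_{ik}$. Let $Q$ be a consistent set of share literals.

- $Q$ is *coherent* if, for each $k$, all atoms $p^\beta_{ik}$ that it assigns have the same $\beta$. This $\beta$ is the value of $y_k$.
- Row $i$ of a coherent $Q$ is *complete* if $Q$ assigns an atom at every position $(i,k)$. The value of $x_i$ is then the parity of the number of true atoms in that row.
- $Q$ is *winning* if it is coherent, all rows are complete, and the values satisfy $\varphi$.

Our formula has two tests, with switches $s$ and $\neg s$, and with the same implications up to renaming of private atoms. Each literal at position $(i,k)$ implies a private atom $c_{ik}$. A circuit computes $\varphi$ from the share literals. The last implication derives $\mathit{ok}$ from all $c_{ik}$, the true output of the circuit, and $\neg z$, where $z$ is a new atom.

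Thus $\mathit{ok}$ follows from $\neg z$ and a coherent $Q$ exactly when $Q$ is winning, and every derivation of it uses $\neg z$ and all of $Q$. We forbid $\{s\}$, $\{\neg s\}$, and all consistent but incoherent pairs of share literals.

**Proposition 4.** The one-literal record $z$ is reachable by backjumping without learning if and only if $\Phi$ is true.

*Proof.* Right-to-left. Order the positions lexicographically. Along any branch, a winning strategy for the existential player says which atom to use at the next position, because rows $1,\dots,i-1$ are complete before position $(i,i)$ is reached.

We maintain a record $\neg z^\Delta Q$, where $Q$ assigns an initial segment of the positions according to the strategy. The reason of each nondecision literal consists of that literal and the complements of all earlier ones. Such a record is closed.

Make decisions until $Q$ is winning. Decide $s$ and propagate only with its test, until a conflict occurs. By (∗) the backjump clause is $\neg s\vee z\vee\overline Q$, so the record becomes $\neg z^\Delta Q\,\neg s$.

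Now propagate only with the other test. The analysis eliminates its private atoms, then $s$, and then the nondecision share literals of the top level. The result is the complement of the prefix ending with the last decision. So *Backjump* flips that decision and preserves the form of the reasons. This depth-first search ends by flipping $\neg z$, which gives the record $z$.

Left-to-right. Suppose that $\Phi$ is false, and let $x_i=f_i(y_1,\dots,y_i)$ be a winning strategy for the universal player. Call a coherent set *safe* if every complete row agrees with this strategy. Subsets of safe sets are safe, the empty set is safe, and no winning set is safe. Furthermore:

> (†) If $R$ is safe, $l$ is unassigned in $R$, and $R\cup\{l\}$ is coherent, then $R\cup\{l\}$ or $R\cup\{\bar l\}$ is safe.

Indeed, at most one row becomes complete, and the two choices give it opposite parities.

For a clause $D$, let $S(D)$ be the set of share literals in $\overline D$. We prove by induction along a run that $S(D)$ is not safe for any clean backjump clause $D$.

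By Lemma 3(b), the analysis producing $D$ is clean. Write the record as $P\,l_0\,l_1\cdots l_k$, where $l_0$ was appended by the most recent *Decide* or *Backjump*. The prefix $P$ is closed. So it assigns no internal atom, and its set $Q$ of share literals is coherent.

Since $\Gamma$ is empty, the conflict clause belongs to a test. Hence some $l_i$ is involved; let $u'$ be the earliest one. The involved literals after $u'$ are resolved on first, and their reasons belong to the tests. With the conflict clause, these reasons form a propagation from $P\cup\{u'\}$ to a conflict. By Lemma 4, $u'$ is not a share literal, and the active test derives $\mathit{ok}$. So $Q$ is winning, and at this point the current clause $E$ of the analysis has $S(E)=Q$, which is not safe.

In the remaining steps $S(E)$ stays within $Q$. A step on a literal other than a share literal cannot shrink $S(E)$. Consider a step on $l\in Q$. The reason $E'$ of $l$ mentions only atoms assigned in $P$, so it is not a clause of a test. It is therefore an earlier clean backjump clause. Let $R$ be the value of $S$ on the resolvent. Then
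$$S(E)\subseteq R\cup\{l\}\subseteq Q,\qquad S(E')\subseteq R\cup\{\bar l\}.$$
Neither extension of $R$ is safe, so by (†) $R$ is not safe. This completes the induction.

The formula has no unit clauses. So the record $z$ can arise only from the backjump clause $z$. But $S(z)$ is empty, hence safe. □

With Lemma 2, this proves Proposition 1(b).

## 6 Learned Clauses as Registers

### 6.1 Register Systems

A *register system* has registers $r=(b,w)$, with *bank* $b\in\mathbb Z_4$ and *address* $w\in\{0,1\}^m$, $m\ge1$. Each register of bank $b$ has two *sources*: $\lambda(r)$ in bank $b-1$ and $\rho(r)$ in bank $b+1$. The system has a list of values and a list of *instructions* of the forms $(v;\theta)$ and $(v,v_1,v_2;\theta)$, where $\theta$ is a set of registers. The maps $\lambda,\rho$ and the sets $\theta$ are given by circuits.

Initially all registers are empty. The *move* $r:=v$ replaces the content of $r$ by $v$. It is *legal* if

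- $r\in\theta$ for some instruction $(v;\theta)$, or
- $r\in\theta$ for some instruction $(v,v_1,v_2;\theta)$ such that $\lambda(r)$ holds $v_1$ and $\rho(r)$ holds $v_2$.

A *play* is a sequence of legal moves. It is *write-once* if no register is written twice. The system specifies a goal move $r^*:=v^*$, and a play containing this move is *successful*.

**Proposition 5.** From a register system and a number $K$ in binary, one can construct in polynomial time a formula $G$ and a consistent record $M^*$ such that the following holds for the clausal solver with learning.

(a) If a run with $k$ backjumps reaches $M^*$, there is a successful play with at most $k$ moves. If the run does not use *Forget*, there is a successful write-once play.

(b) If there is a successful play, some run reaches $M^*$. This run needs no *Forget* if the play is write-once, and no *Restart* if the play has at most $K$ moves.

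The rest of this section proves Proposition 5.

### 6.2 The Formula

Bank $b$ has *address atoms* $x^b_{k\beta}$, for $1\le k\le m$ and $\beta\in\{0,1\}$. It also has two *tokens* $t^b_{v0},t^b_{v1}$ for each value $v$. For $r=(b,w)$ put
$$W(r)=\{x^b_{1w_1},\dots,x^b_{mw_m}\},\qquad D(r,v,\varepsilon)=t^b_{v\varepsilon}\vee\overline{W(r)}.$$
The *data clauses* $D(r,v,\varepsilon)$ are not part of $G$; they are to be learned. We say that $\Gamma$ *stores $v$ at $r$* if it contains both $D(r,v,0)$ and $D(r,v,1)$. The second token is what will keep a register from storing two values.

For each token $t=t^b_{v\varepsilon}$, the formula $G$ has a test with switch $\neg t$ and the following implications.

1. Each $x^b_{k\beta}$ implies a private atom $c_k$.
2. The circuits for $\lambda$, $\rho$ and the sets $\theta$ are evaluated on the address atoms of bank $b$. The output gates of $\lambda$ and $\rho$ imply the corresponding address atoms of banks $b-1$ and $b+1$.
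3. For each instruction with first component $v$, an implication derives $\mathit{ok}$ from $c_1,\dots,c_m$ and the true output of $\theta$. For an instruction $(v,v_1,v_2;\theta)$, its body also contains both tokens of $v_1$ in bank $b-1$ and both tokens of $v_2$ in bank $b+1$.

Besides the literals over private atoms, we forbid

- each negated address atom and each negated token;
- each pair of atoms from different banks;
- each pair $\{x^b_{k0},x^b_{k1}\}$;
- each pair of tokens with different values.

Finally, $G$ includes a *clock* $H$ over new atoms. It is a pigeonhole formula with an atom $q$ added to every clause. Its size is chosen in Section 6.4.

Let $x_1,\dots,x_m$ list $W(r^*)$, and let $t^*_0,t^*_1$ be the tokens of $v^*$ in the bank of $r^*$. The target is
$$M^*=q\ x_1^\Delta\cdots x_m^\Delta\ t^*_0\ t^*_1.$$

### 6.3 From Runs to Plays

**Lemma 5.** In a run with learning on $G$, every clean backjump clause is a clause over the atoms of $H$ or a data clause. When $D(r,v,\varepsilon)$ is derived,

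(a) the move $r:=v$ is legal for values that $\Gamma$ stored just after the preceding backjump (or at the start of the run, if there is none);

(b) all data clauses for $r$ already in $\Gamma$ have one and the same value.

*Proof.* We use induction along the run. By Lemma 3(b), the analysis uses only clauses of tests, data clauses, and clauses over the atoms of $H$. Each used reason shares an atom with an earlier used clause. So either all used clauses are over the atoms of $H$, and we are done, or none is. Assume the latter, and let $P$ and $u$ be as in (∗). By Lemma 3(a), $P$ includes no forbidden set.

*The UIP.* Every used clause has exactly one positive token. That of the conflict clause is false, and $P$ has no negated token. Hence some negated token is involved; let $\neg t$ be the earliest. If it were resolved on, the positive token of its reason would give an earlier one. So $u=\neg t$. Let $t=t^b_{v\varepsilon}$, and let $T$ be its test.

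*The used clauses.* We claim that throughout the propagation (∗), no token other than $t$ is false, no head of $T$ is false, and no private atom of another test is assigned. This holds for $P\cup\{u\}$. While it holds:

- a clause of another test has two literals that are not false, so it cannot be used;
- an implication of $T$ can only derive its head;
- a final clause of $T$ can be used only after $\mathit{ok}$, to assign $e$ or as the conflict clause;
- a data clause with a token other than $t$ can only derive that token;
- a data clause with token $t$ can only derive a negated address atom of bank $b$, or be the conflict clause.

Address atoms of bank $b$ are not heads of $T$, so each step preserves the claim.

In fact a data clause with token $t$ is not used at all. Address atoms of bank $b$ occur only negatively in $T$ and in data clauses, so their negations are never involved. If such a clause were the conflict clause, all its address atoms would lie in $P$. Lemma 1(a) would then give $t\in P$, which is impossible.

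*The result.* The conflict clause is thus a final clause of $T$. So $\mathit{ok}$ and all $c_k$ are derived, and $W(r)\subseteq P$ for some $r$ in bank $b$. Because of the forbidden sets, $P$ contains no other address atom and no token of another bank.

Consequently, the address atoms derived lie in $W(\lambda(r))\cup W(\rho(r))$, and $r\in\theta$ for the instruction that gives $\mathit{ok}$. The four tokens required by this instruction, if any, are derived by data clauses for $\lambda(r)$ and $\rho(r)$. Tokens of bank $b$ do not occur negatively in used clauses. By (∗), the backjump clause is $D(r,v,\varepsilon)$.

A record containing $\neg t$ is not closed, so no *Backjump* can retain $\neg t$. All literals after $\neg t$ were therefore propagated since the preceding backjump, and in this period $\Gamma$ has not grown. This proves (a).

For (b), the closed prefix $P$ includes $W(r)$. So it contains the token of every data clause for $r$ in $\Gamma$. Two tokens with different values are forbidden. □

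*Proof of Proposition 5(a).* Whenever a backjump causes $\Gamma$ to store $v$ at $r$, make the move $r:=v$. One of the two data clauses was present before this backjump, so by Lemma 5(b) no other value is stored at $r$. By induction, whenever $\Gamma$ stores a value at a register, the register holds that value. By Lemma 5(a), all moves are legal. Without *Forget*, a stored value stays stored, so the play is write-once.

Suppose that $M^*$ is reached. The reasons of $t^*_0$ and $t^*_1$ mention only atoms of $M^*$. They must therefore be $D(r^*,v^*,0)$ and $D(r^*,v^*,1)$. When the first of these was derived, the goal move was legal. Stopping the play just before that backjump and making this move gives a successful play with at most $k$ moves. Without *Forget*, both clauses are in $\Gamma$, so the write-once play itself contains the goal move. □

### 6.4 From Plays to Runs

*Proof of Proposition 5(b).* We may assume that the play ends with the goal move. We keep in $\Gamma$ exactly the data clauses that store the current contents of the registers, along with clauses over the atoms of $H$.

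*One move.* Let the record $P_0$ be closed and mention only atoms of $H$, and let $r:=v$ be legal. If $r$ is not empty, forget its two data clauses. Let $t_0,t_1$ be the tokens of $v$ in the bank of $r$.

Decide the atoms of $W(r)$ one by one. Decide $\neg t_0$, and propagate with its test and the data clauses of the sources until a conflict occurs. As in Lemma 5, the solver learns $D(r,v,0)$ and asserts $t_0$ at the level of the last address atom. Repeat this for $t_1$.

Each decision is made in a closed record, and the final record is closed as well. Indeed, in these records every clause of a test and every data clause of another register has two literals that are not false, and no forbidden set is included.

*The clock.* Consider a run on $H$ alone, without *Restart* and *Forget*, that begins by deciding $\neg q$. All its backjump clauses contain $q$. Since the pigeonhole formula is unsatisfiable, the run eventually has a conflict at level 1, learns $q$, and reaches the closed record $q$. Deleting $q$ from its analyses gives a resolution refutation of the pigeonhole formula.

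By Haken's theorem (1985), such a refutation for $k$ holes has $2^{\Omega(k)}$ steps. An analysis has $O(k^2)$ steps. Each backjump deletes a decision, so $O(k^2)$ backjumps occur between consecutive decisions. Hence the run has $2^{\Omega(k)}$ *ticks*, that is, decisions after which a backjump occurs before any further decision. Choose $k=O(1+\log K)$ so that there are at least $K$ ticks.

*The whole play.* If *Restart* is available, perform each move from the empty record and restart after it. Then run the clock.

If the play has at most $K$ moves, we can instead run the clock and perform the next move just before each tick. The backjump that follows the tick has a clause over the atoms of $H$. So it returns to a level of $P_0$ and deletes the levels created by the move. The clock proceeds as it would alone.

Either way we arrive at the record $q$, with $v^*$ stored at $r^*$. Deciding $x_1,\dots,x_m$ and propagating $t^*_0,t^*_1$ gives $M^*$. □

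## 7 Proofs of Proposition 1(c), (d) and Proposition 2

It remains to make register systems simulate Turing machines. Overwriting causes a difficulty: an instruction $(v;\theta)$ is always legal, so a play may reinitialize any part of the memory in the middle of a computation.

### 7.1 Diagrams

Fix a nondeterministic one-tape machine with an exponential space bound, and an input. Let $N\ge8$ be a power of two, at most exponential in the input length, such that the machine stays in cells $0,\dots,N/2-1$. We may assume that its first step is deterministic, that it always has a next step, and that it accepts by idling forever on a blank in cell 0 in a special state.

The *content* of a cell is its symbol, together with the state and the next transition if the head is there. Let $v_{\rm acc}$ be the accepting content. Cover a two-way infinite tape with copies of the initial configuration, of $N/2$ cells each. For even $i$, let $\iota(i)$ be the content of cell $i/2$.

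Values are contents, pairs of contents, and a dummy. Define nonempty sets of values $\mathit{Next}(v_1,v_2)$ as follows. Two contents yield their pair. Two overlapping pairs $(\alpha,\beta),(\beta,\gamma)$ yield the possible next contents of the middle cell. In all remaining cases the result is the dummy.

A *diagram* is a function $d$ on the points $(i,j)$ with $j\ge0$ and $i+j$ even, such that
$$d(i,0)=\iota(i),\qquad d(i,j+1)\in\mathit{Next}\big(d(i-1,j),\,d(i+1,j)\big).$$
Row $2\tau$ of a diagram shows each copy of the machine after $\tau$ steps. A *partial diagram* satisfies the same conditions on a set of points that contains, with each point above row 0, the two points below it. It extends to a diagram because the sets $\mathit{Next}$ are nonempty. Hence:

- If $v_{\rm acc}$ occurs in row $j$ of a partial diagram, the machine can accept within $j$ steps.
- If the machine can accept within $\tau$ steps, some diagram of period $N$ has $d(0,j)=v_{\rm acc}$ for all even $j\ge2\tau$.

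### 7.2 The Grid

Let $\tau$ be a power of two that bounds the running time. The *grid* has registers $(i,j)\in\mathbb Z_N\times\mathbb Z_{4\tau}$, with bank $i\bmod4$ and sources $(i\mp1,j-1)$. Its instructions allow writing $\iota(i)$ into $(i,0)$ for even $i$. They also allow writing any element of $\mathit{Next}(v_1,v_2)$ into a register with $j\neq0$ whose sources hold $v_1,v_2$. The goal is $(0,2\tau):=v_{\rm acc}$.

The final contents of a write-once play, repeated with period $N$, form a partial diagram. Conversely, a periodic diagram can be written row by row. So the machine accepts if and only if the grid has a successful write-once play. Such a play has at most $4\tau N$ moves.

### 7.3 The Ring

Define *stamps* by $\sigma(j)=j$ for $j\le5$ and $\sigma(j+4)=\sigma(j)$ for $j\ge2$. Then $\sigma(j)$ determines $\sigma(j+1)$.

The *ring* has registers $i\in\mathbb Z_N$, with bank $i\bmod4$ and sources $i\mp1$. A register holds a value with a stamp. An even register $i$ may receive $(\iota(i),0)$ at any time. A register whose sources hold $(v_1,\sigma(j))$ and $(v_2,\sigma(j))$ may receive $(v,\sigma(j+1))$ for any $v\in\mathit{Next}(v_1,v_2)$. The goal is $0:=(v_{\rm acc},2)$.

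**Lemma 6.** If the machine can accept within $\tau$ steps, the ring has a successful play with at most $N(\tau+2)$ moves. If the ring has a successful play with $k$ moves, the machine can accept within $k$ steps.

*Proof.* For the first claim, write a periodic diagram row by row, up to the first row $j\ge2\tau$ with $\sigma(j)=2$.

For the second, a *cone* of height $j$ at $i$ is a partial diagram on the points $(i',j')$ with $|i'-i|\le j-j'$. We identify cones that differ by a shift by a multiple of $N$. If $j\ge1$, the cone has a left and a right *subcone*, of height $j-1$, at $i-1$ and $i+1$.

To each move on register $i$ we attach a cone at $i$, so that the move writes the top value of the cone and the stamp of its height. An initializing move gets the cone of height 0. Any other move gets the cone whose subcones are the current cones of its sources. For this to be well defined, we show by induction that if registers $i-1$ and $i+1$ have equal stamps, then their cones have equal heights and agree where they overlap.

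If the stamp is 0 or 1, it equals both heights. The overlap is then empty or a single point of row 0, whose value is fixed by $\iota$.

Otherwise both heights are at least 2. By symmetry, assume that $i-1$ was written later than $i+1$, and let $j$ be the height of its cone. At the moment of that move, register $i$ carried the right subcone $Z$ of this cone, and register $i+1$ already carried its present cone $Y$. Both $Z$ and $Y$ have positive height, so neither came from an initializing move. Whichever was written later was therefore built from the other.

If $Z$ was built from $Y$, then $Y$ has height $j-2$. This is impossible, since $Y$ has stamp $\sigma(j)\ne\sigma(j-2)$. So $Z$ is the left subcone of $Y$. Thus $Y$ has height $j$, and the two cones agree on their overlap $Z$.

Each move raises the largest height by at most one. A successful play with $k$ moves therefore gives a cone of height at most $k$ with top value $v_{\rm acc}$. □

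*Proof of Proposition 1(c), (d).* By Lemma 2 it suffices to treat the clausal solver. The ring can be constructed in polynomial time, and so can the grid if $\tau$ is at most exponential.

For (c), take a machine for a language in NEXP, with time bound $\tau$. If *Forget* is unavailable, apply Proposition 5 to the grid with $K=4\tau N$. If *Forget* is available and *Restart* is not, apply it to the ring with $K=N(\tau+2)$.

For (d), take a machine for a language in EXPSPACE and apply Proposition 5 to the ring with $K=1$.

In each case $M^*$ is reachable exactly when the machine accepts. □

*Proof of Proposition 2.* Take a deterministic machine that, on an input of length $n$, runs through all values of a counter with $2^n$ bits and then accepts. By Lemma 6, its ring has successful plays, and each of them has at least $2^{2^n}$ moves. Apply Proposition 5 and Lemma 2. □

## 8 Proof of Proposition 3

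The upper bound was proved in Section 3. For the lower bound, let $G$ be the formula for the grid of a NEXP machine, with $K=4\tau N$. Let $G$ have $n_0$ atoms, and put $k=4n_0$.

Add atoms $w_1,\dots,w_k$ and two tests with switches $s$ and $\neg s$. Each has the implications
$$w_i\to c_i,\qquad \neg w_i\to c_i,\qquad c_1,\dots,c_k\to x\quad(x\in W(r^*)),\qquad c_1,\dots,c_k,t^*_0,t^*_1\to\mathit{ok}.$$
With the same atoms $g,h$, forbid also $\{s\}$, $\{\neg s\}$, and each pair consisting of a literal over some $w_i$ and an address atom or token.

Suppose that the machine accepts. The new clauses do not affect the run of Section 6.4, which reaches the record $q$ with $v^*$ stored at $r^*$. From there, search through all assignments to $w_1,\dots,w_k$ as in the first half of the proof of Proposition 4, using the new tests and the two data clauses of $r^*$. Clauses learned in this search cause no extra propagation, since each is satisfied by a flipped decision once its branch is finished. Every assignment costs a backjump, so the run has at least $2^k=16^{n_0}$ backjumps.

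Suppose that the machine does not accept. We claim that no clean analysis uses a clause of the new tests. Consider the first one that does. Up to this point the arguments of Section 6.3 apply unchanged, so $\Gamma$ does not store $v^*$ at $r^*$.

Let $P$ and $u$ be as in (∗), and apply Lemma 4. As in Lemma 5, no clause over the atoms of $H$ is used. By induction along the propagation, no token and no head of the active test becomes false, no clause of an old test is used, and data clauses only derive tokens. So the conflict clause is a final clause of the active test, and $\mathit{ok}$ is derived.

Hence $P$ assigns the atoms $w_i$, and therefore contains no address atom or token. The tokens $t^*_0,t^*_1$ must then have been derived by $D(r^*,v^*,0)$ and $D(r^*,v^*,1)$. Nothing is forgotten, so $\Gamma$ stores $v^*$ at $r^*$, a contradiction.

Thus all clean backjump clauses are over the atoms of $G$. They are distinct by Lemma 1(b). By Lemma 3(c), every run has at most $3^{n_0}+2\le4^{n_0}$ backjumps.

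By Lemma 2, the same gap between $4^{n_0}$ and $16^{n_0}$ holds for a tight program with $O(n_0)$ atoms. □

## 9 Related Work

Transition systems have been used to prove solvers correct and to compare them (Nieuwenhuis et al. 2006; Lierler 2010; Lierler and Truszczyński 2011; Marić and Janičić 2011). These works establish properties of all reachable states. We know of no earlier study of the complexity of recognizing the reachable records.

Pipatsrisawat and Darwiche (2011) and Atserias et al. (2011) showed that learning with restarts simulates resolution. Their arguments need only that the learned clauses propagate at least as much as the clauses of a given proof. To reach a record, a solver must also avoid propagating too much. Our lower bounds come from this second requirement.

Liberatore (2006) and Atserias and Müller (2020) proved hardness results for optimal branching and shortest proofs, whereas Proposition 3 concerns longest runs. The closest work in spirit is that of Berkholz (2012), who showed that deciding resolution width is EXPTIME-complete, and PSPACE-complete for regular resolution. There the restriction on derivations is part of the problem. Here the input program enforces it through the solver's own rules. For the simplex method, questions about which bases are visited are PSPACE-complete under certain pivoting rules (Adler et al. 2014; Fearnley and Savani 2015). A learning solver exceeds this bound because its states can have exponential size.

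Three of our devices adapt known ideas. The safe sets of Section 5 are an adversary strategy of the kind used by Atserias and Dalmau (2008). Beame and Sabharwal (2014) imitate restarts by an auxiliary formula, as our clock does. Cyclic time stamps for asynchronous cellular automata go back to Nakamura (1974); Lemma 6 also has to tolerate arbitrary reinitialization.

## 10 Conclusions

All the solvers considered here decide the same NP-complete problem, but recognizing their possible behavior ranges from coNP-complete to EXPSPACE-complete. Neither restarts nor forgetting alone changes the complexity of reachability for a FirstUIP learning solver. Together they make the learned clauses a rewritable memory.

Our hard programs for backjumping have no answer sets and have short refutations. The results therefore concern what an abstract solver may do, and say nothing about the difficulty of solving these programs. The proofs also depend on FirstUIP analysis, through Lemma 3. The complexity of reachability under the *Decision* scheme, the other method of conflict analysis in (Lierler 2010), remains open.
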